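# An Asymptotically Sharp Sensor-Noise Floor for Multi-Step Online Conformal Prediction in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction supplies robust controllers with a disturbance margin that covers a $P$-step horizon at long-run rate $1-\alpha$. We determine how tight this margin can be when the state is measured in white noise of known level $\sigma$. The disturbance has a known bound and a known Lipschitz constant $L$, and may react to past measurements once per sampling period. Coverage is required for all such disturbances. Tightness is measured on stationary ergodic ones, by the worst-case excess of the margin's limit superior over the true $(1-\beta)$-quantile of the horizon maximum. For $\beta<\alpha/P$, the excess can be made arbitrarily small. For $\alpha/P<\beta<\alpha$, it has a positive floor at every $\sigma>0$. As $\sigma\to0$ with the other parameters fixed, the floor is $(c_*+o(1))(L^3\sigma^2\ln(1/\sigma))^{1/5}$, with an explicit constant $c_*\approx1.084$. The lower bound uses two disturbances whose infinite measurement records have exactly the same law.

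## I. Introduction

A robust predictive controller is only as permissive as the disturbance bound it receives. Online conformal prediction (OCP) produces such bounds from data, with long-run coverage for arbitrary bounded sequences, including those generated in closed loop [2], [3]. Cherenson and Panagou [1] brought this guarantee to continuous-time adaptive systems. Their Staggered Integral OCP (SI-OCP) bounds the dynamics residual over a whole prediction horizon without measuring derivatives. They prove coverage and assess tightness by simulation. They assume exact state measurements and leave partial observability to future work.

Earlier results suggest that noise of known law should cost nothing in the long run. Ignoring label noise can make conformal sets conservative [4], but unbiased updates remove the coverage gap of OCP under uniform label noise [5], and deconvolution estimates the noise-free threshold in regression [6]. With exact labels, adversarial coverage is compatible with convergence to the oracle on i.i.d. data [3], and the optimal rates are known [7]. In control, partial observability has been handled using offline calibration runs that reveal the true state [8].

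However, the setting of [1] has two features that interact with noise. The event to be covered **spans several steps**, and the disturbance **can depend on earlier measurement errors** through the controller. The measurements still reveal how often a step contains a large disturbance. They need not reveal whether such steps are clustered in a few horizons or spread over many.

In this paper, we show that this ambiguity imposes a **permanent floor on conservatism**. We work with bounded Lipschitz disturbances, sampled feedback and white sensor noise, and compare the steady-state margin with the $(1-\beta)$-quantile of an ergodic disturbance. The contributions are: 1) a pair of disturbances with identical measurement laws, which forces a positive excess on every valid rule when $\alpha/P<\beta<\alpha$; 2) a rule that attains this lower bound, including its constant, as the noise tends to zero at a fixed sampling period; and 3) rules with arbitrarily small excess when $\beta<\alpha/P$, and for all $\beta<\alpha$ when noise or feedback is absent. Thus the union-bound level $\alpha/P$ is the exact threshold. We know of no earlier lower bound of this kind.

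Several ingredients are borrowed. The criterion combines adversarial coverage with stochastic efficiency, as in [3], [7]. Hiding one bump among many locations and matching it with an optimal-recovery kernel is standard in sup-norm inference [9], [10]. The tail of our kernel is Fuller's chattering solution [11], and related kernels appear in [12]. Our coupling is in the spirit of mimicking theorems [13] and of attacks that preserve the law of filter innovations [14]. Loss of identification under feedback is also known for panel data [15].

## II. Problem Formulation

### A. System Dynamics

Consider the system
$$\dot x=f_{\rm nom}(t)+d(t),\qquad \mathrm dy=x\,\mathrm dt+\sigma\,\mathrm dW,$$
where $x\in\mathbb R^n$ and $W$ is a standard Brownian motion. The nominal drift $f_{\rm nom}$ is computed online from the input, the adapted parameters and a state estimate. The residual $d$ collects everything else. Subtracting the double integral of $f_{\rm nom}$ from $y$ gives the record
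$$\mathrm dY=z\,\mathrm dt+\sigma\,\mathrm dW,\qquad z(t)=x(0)+\int_0^t d(s)\,\mathrm ds. \tag{1}$$
The case $\sigma=0$ is the measurement model of [1].

Let $t_k=k\Delta t$ and $T_p=P\Delta t$. We call $I_k=[t_k,t_{k+1}]$ a *step* and $[t_k,t_{k+P}]$ a *horizon*, and write
$$M_k=\max_{t\in[t_k,t_{k+P}]}\|d(t)\|.$$

### B. Disturbances

**Assumption 1.** The paths of $d$ are $L$-Lipschitz and satisfy $\|d\|\le B$. The constants $L,B>0$ and $\sigma\ge0$ are known.

**Assumption 2.** There is a filtration $(\mathcal G_t)$ for which $W$ is a Brownian motion, $x(0)$ is $\mathcal G_0$-measurable, and $d|_{I_k}$ is $\mathcal G_{t_k}$-measurable for each $k$.

Assumption 1 corresponds to the derivative bound and bounded scores of [1]. Assumption 2 expresses a zero-order hold: measurements affect the input and the nominal model only at the times $t_k$.

A disturbance satisfying both assumptions is *admissible*. An admissible disturbance is *exogenous* if its whole path is $\mathcal G_0$-measurable. It is *ergodic* if the sequence of path segments
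$$\big(d(t_k+s),\,W(t_k+s)-W(t_k)\big)_{0\le s\le\Delta t},\qquad k\ge0,$$
is stationary and ergodic. In that case, set
$$Q_\beta=\min\{q\ge0:\Pr(M_0>q)\le\beta\}.$$

### C. Problem Statement

A *rule* computes a margin $\bar d_k$ from $Y|_{[0,t_k]}$ and, optionally, an independent random seed. Following Problem 1 of [1], we call it *valid* if every admissible disturbance satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Pr(M_k>\bar d_k)\le\alpha. \tag{2}$$

**Problem 1.** For $0<\beta<\alpha<1$, determine the infimum $\mathcal E_\sigma(\beta)$ of all $c\ge0$ for which some valid rule satisfies
$$\limsup_{k\to\infty}\bar d_k\le Q_\beta+c\quad\text{almost surely}$$
for every ergodic disturbance.

Taking $\beta<\alpha$ favors the rule, which may miss more often than the oracle it is compared with.

## III. The Noise Floor of Multi-Step Coverage

We first construct an extremal kernel and two disturbance profiles. The profiles give the lower bound, and the kernel gives a score that attains it. Theorem 2 combines the two.

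### A. An Extremal Kernel

Define $\rho\in(0,1)$ by $\rho+1/\rho=(3+\sqrt{33})/2$, so that $(1+\rho^2)^2=3\rho(1+\rho)^2$. Put
$$C=\frac{1-\rho^2}{2(1+\rho^2)},\qquad H=2\sqrt{1+C},\qquad s_0=H+2,\qquad s_\infty=s_0+\frac{1+\rho}{1-\rho},$$
$$\lambda=C^2s_0+Cs_0^2+\frac{s_0^3}3-\frac{s_0^4}{24},\qquad c_*=\Big(\frac{H^4}{\lambda}\Big)^{1/5}.$$
Numerically, $\rho\approx0.2421$, $H\approx2.404$, $\lambda\approx22.29$ and $c_*\approx1.084$.

**Lemma 1.** There are functions $\kappa,g,\varphi_0,\varphi_1$ supported in $[-s_\infty,s_\infty]$, and constants $a,b\ge0$ with $a+b=\frac35H$, such that:

1. $\kappa$ is even and $C^1$, $\int\kappa=1$, $g=-2\lambda\kappa'$, and $\|g\|_2^2=\frac45H\lambda$.
2. Every $1$-Lipschitz $v:[0,s_\infty]\to\mathbb R^n$ satisfies
$$\Big\|2\int_0^{s_\infty}\!\kappa v-v(0)\Big\|\le a,\qquad \Big\|2\int_0^{s_\infty}\!\kappa v\Big\|\le\max_{[0,s_0]}\|v\|+b. \tag{3}$$
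3. $\varphi_0$ and $\varphi_1$ are $1$-Lipschitz, $\varphi_1-\varphi_0=g'$, $\max|\varphi_0|=1$, and $\max|\varphi_1|=1+H$.

*Proof.* Let $\ell=1+\rho$ and
$$p(s)=\frac{C^2s}{2}-\frac{Cs^2}{2}+\frac{s^3}{6}-\frac{s^4}{24}=\frac s{24}\big[3(s-2C)^2+s^2(1-s)\big].$$
The equation for $\rho$ gives $3(\ell-2C)^2=\rho\ell^2$, so $p(\ell)=0$. Direct evaluation gives $p'''(\ell)=-\rho$ and $p''(\ell)=\rho^2C$. The expression $p'p'''-\frac12(p'')^2+p$ has zero derivative and vanishes at $0$. Evaluating it at $\ell$ gives $p'(\ell)=-\rho^3C^2/2$. Hence
$$p^{(i)}(\ell)=-\rho^{4-i}p^{(i)}(0),\qquad i=0,1,2,3. \tag{4}$$
Also $24p(s)=s(\ell-s)\big(s^2-(4-\ell)s+12C^2/\ell\big)$. The last factor decreases on $[0,\ell]$ because $\ell<4/3$. It is positive at $\ell$ because $p'(\ell)<0$. Thus $p>0$ on $(0,\ell)$.

Set $s_{j+1}=s_j+\ell\rho^j$, so that $s_j\to s_\infty$. Writing $w=s_0-s$, define
$$\Lambda(s)=\begin{cases}C^2w+Cw^2+w^3/3-w^4/24,&0\le s\le s_0,\\ -2(-1)^j\rho^{4j}\,p\big((s-s_j)/\rho^j\big),&s_j\le s\le s_{j+1},\\ 0,&s\ge s_\infty.\end{cases}$$
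By (4) and comparison at $s_0$, $\Lambda$ is $C^3$. On $[0,s_0]$ we have $\Lambda'''=H-s$ and $\Lambda''=Hs-s^2/2\ge0$, so $\Lambda'\le\Lambda'(s_0)=-C^2$. Hence $\Lambda$ decreases there from $\lambda$ to $0$. Beyond $s_0$, we have $|\Lambda'''|\le2$ and $\Lambda''''=-2\operatorname{sgn}\Lambda$ almost everywhere.

Let $J_0=\int_0^{s_0}\Lambda$, $J_1=\int_{s_0}^\infty|\Lambda|$ and $G=\int_0^\infty(\Lambda'')^2$. Two integrations by parts give $G=H\lambda-J_0-2J_1$. The function $\Lambda'\Lambda'''-\frac12(\Lambda'')^2-\Lambda\Lambda''''$ is constant on each polynomial piece and vanishes at each $s_j$. Integrating it gives $J_0+2J_1=\frac32G$. Therefore
$$G=\tfrac25H\lambda,\qquad J_0+2J_1=\tfrac35H\lambda.$$

Take $\kappa(s)=-\Lambda'(|s|)/(2\lambda)$, $g(s)=\operatorname{sgn}(s)\Lambda''(|s|)$, $a=(J_0+J_1)/\lambda$ and $b=J_1/\lambda$. Part 1 follows. For part 2, integrate by parts:
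$$2\int_0^{s_\infty}\!\kappa v=v(0)+\frac1\lambda\int_0^{s_\infty}\!\Lambda v'=2\int_0^{s_0}\!\kappa v+\frac1\lambda\int_{s_0}^{s_\infty}\!\Lambda v'.$$
Both bounds follow, since $2\kappa$ is a probability density on $[0,s_0]$.

For part 3, take $(\varphi_0,\varphi_1)=(1,\,1+H-|s|)$ on $|s|\le s_0$, and $(-g'/2,\,g'/2)$ elsewhere. The pieces agree because $g'(\pm s_0)=-2$. ∎

For a time scale $h>0$ and $\sigma>0$, let $\mu(h)=Lh^{5/2}\|g\|_2/\sigma$. For $\sigma<1$, the critical scale and height are
$$h_\sigma=\Big(\frac{\sigma^2\ln(1/\sigma)}{H\lambda L^2}\Big)^{1/5},\qquad \varepsilon_\sigma=HLh_\sigma=c_*\big(L^3\sigma^2\ln(1/\sigma)\big)^{1/5}.$$
They are chosen so that, as $\sigma\to0$,
$$\mu(h_\sigma)^2=\tfrac45\ln(1/\sigma)=(2+o(1))\ln(1/h_\sigma). \tag{5}$$

### B. Two Disturbances with the Same Measurements

A disturbance that is hard to detect in one step may still be detected over infinitely many. The next lemma uses feedback to turn approximate indistinguishability into exact equality of laws.

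**Lemma 2.** Let $\Pi_0,\Pi_1$ be laws at total variation distance $\delta$. Let $\xi,\xi'$ be random vectors in $\{0,1\}^R$, indexed by $0\le k<R$, with $\mathbb E\xi_k=\mathbb E\xi'_k=\omega$. Given $\xi$, let $X_k\sim\Pi_{\xi_k}$ independently.

One can generate $\tilde\xi_0,\tilde X_0,\tilde\xi_1,\tilde X_1,\dots$ in turn, where $\tilde\xi_k$ depends on $\xi'_k$, $\tilde X_{<k}$ and a fresh coin, and $\tilde X_k$ is a fresh draw from $\Pi_{\tilde\xi_k}$, so that:

1. $\tilde X$ and $X$ have the same law.
2. The law of $(\xi',\tilde X_{<k})$ is within $k\delta$ of $\mathrm{Law}(\xi')\otimes\Pi_0^{k}$ in total variation, for $k\le R$.
3. $\Pr(\tilde\xi\ne\xi')\le2R^2\delta$.

*Proof.* Suppose the first $k$ draws have been constructed, with the law of $X_{<k}$. Define
$$r(x)=\Pr(\xi_k=1\mid X_{<k}=x),\qquad r'(x)=\Pr(\xi'_k=1\mid\tilde X_{<k}=x),$$
and evaluate both at $\tilde X_{<k}$. Obtain $\tilde\xi_k$ from $\xi'_k$ as follows. If $r>r'$, change a $0$ to $1$ with probability $(r-r')/(1-r')$. If $r<r'$, change a $1$ to $0$ with probability $(r'-r)/r'$.

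Then $\Pr(\tilde\xi_k=1\mid\tilde X_{<k})=r$. In both experiments, the next draw has conditional law $(1-r)\Pi_0+r\Pi_1$ given the earlier draws. This proves part 1 by induction.

Given $\xi'$ and the earlier draws, each draw has a law within $\delta$ of $\Pi_0$. Replacing these conditional laws one at a time proves part 2. The same bound holds for $(\xi,X_{<k})$.

Finally,
$$\mathbb E|r'-\omega|=\mathbb E\big[(\xi'_k-\omega)\operatorname{sgn}(r'-\omega)\big]\le2k\delta,$$
because the integrand is bounded by $1$ and has mean zero under the product law. Likewise $\mathbb E|r-\omega|\le2k\delta$, using part 1. Coordinate $k$ is therefore changed with probability $\mathbb E|r-r'|\le4k\delta$. Summing proves part 3. ∎

**Theorem 1.** Let $\sigma>0$, let $R\ge P$ be an integer, and let $h>0$ satisfy $2s_\infty h\le\Delta t$ and $(1+H)Lh\le B$. Put $\mu=\mu(h)$ and
$$N=\Big\lfloor\frac{\Delta t}{2s_\infty h}\Big\rfloor,\qquad \omega=\frac{\beta R}{R+P},\qquad \pi=\min\{1,P\omega\},$$
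$$\delta=\frac12\,\mathbb E\Big|\frac1N\sum_{i=1}^Ne^{\mu Z_i-\mu^2/2}-1\Big|,$$
where the $Z_i$ are independent standard normals. There is an exogenous ergodic disturbance with $Q_\beta\le Lh$ on which every valid rule satisfies
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Pr\big(\bar d_k\ge(1+H)Lh\big)\ge1-\frac{\alpha+P/R+4R^2\delta}{\pi}. \tag{6}$$
If the right side is positive, then $\mathcal E_\sigma(\beta)\ge HLh$.

*Proof.* Take $x(0)=0$. In each step, place $N$ non-overlapping cells of length $2s_\infty h$ at the same relative positions. In a *calm* step, $d(t)=Lh\,\varphi_0((t-c)/h)e_1$ on the cell with center $c$, and $d=0$ off the cells. In a *gusty* step, one uniformly chosen cell uses $\varphi_1$ instead. Any sequence of such steps satisfies Assumption 1. The maximum of $\|d\|$ is $Lh$ on a calm step and $(1+H)Lh$ on a gusty step.

Let $z^0$ be the deterministic path of $z$ when all steps are calm. A gust adds $Lh^2g((t-c)/h)e_1$ to $z^0$, and this term vanishes outside its cell. Hence the step record
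$$X_k(s)=Y(t_k+s)-Y(t_k)-\int_{t_k}^{t_k+s}z^0,\qquad 0\le s\le\Delta t,$$
has one law $\Pi_0$ on calm steps and another law $\Pi_1$ on gusty steps. These records determine $Y$. By the Cameron–Martin formula, the total variation distance between $\Pi_0$ and $\Pi_1$ is $\delta$.

Both disturbances below consist of i.i.d. epochs of $R$ steps. The time origin is placed at the start of a uniformly random step of the first epoch. A randomly shifted concatenation of i.i.d. blocks is stationary and ergodic.

**Clustered disturbance.** Each epoch is entirely gusty with probability $\omega$, and entirely calm otherwise. Let $\xi$ be its vector of gust indicators. This disturbance is exogenous. A horizon meets two epochs with probability $(P-1)/R$ and one otherwise. Thus $\Pr(M_0>Lh)\le\omega(1+P/R)=\beta$, so $Q_\beta\le Lh$.

**Spread disturbance.** In each epoch, draw $U$ uniformly from $[0,1)$. Let $\xi'_k=1$ when the fractional part of $U+k/P$ is below $\omega$. Then $\mathbb E\xi'_k=\omega$, and any $P$ consecutive coordinates contain a $1$ with probability $\pi$. Use the vector $\tilde\xi$ of Lemma 2 as the gust indicators.

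Put the shift, all auxiliary random choices and the noise before the origin into $\mathcal G_0$. Since $\tilde\xi_k$ uses only earlier records, Assumption 2 holds. By Lemma 2(1), the entire process $Y$ has the same law under the two disturbances.

**Coverage of the spread disturbance.** Fix $k$ and let $D=\{\bar d_k<(1+H)Lh\}$. Condition on a shift for which horizon $k$ lies inside one epoch. Let $F$ be the event that $\xi'$ has a $1$ in this horizon. Earlier epochs and the rule's seed are independent of the current epoch, so Lemma 2(2) gives
$$\big|\mathbb E[(\mathbf 1_F-\pi)\mathbf 1_D]\big|\le2R\delta.$$
The rule misses on $F\cap D\cap\{\tilde\xi=\xi'\}$. Apply Lemma 2(3) and average over the shift. The excluded shifts have probability at most $P/R$, so
$$\Pr(M_k>\bar d_k)\ge\pi\Pr(D)-P/R-4R^2\delta.$$
The probability of $D$ is the same under both disturbances. Averaging over $k$ and using (2) proves (6).

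If the right side of (6) is positive, then with positive probability $\bar d_k\ge(1+H)Lh$ infinitely often. On the clustered disturbance, this is an excess of at least $HLh$. ∎

**Remark 1.** The feedback can pass through the control input. Given the shift, let one input channel hold the signed change probability of Lemma 2, which is a function of past measurements. Once the auxiliary choices are frozen, $\tilde\xi_k$ is a threshold function of that input. The threshold is uniformly distributed on an interval of length one. Replacing it by a ramp of width $\gamma2^{-k}$ changes the trajectory with probability at most $2\gamma$. Up to this arbitrarily small probability, the spread disturbance is a mixture of locally Lipschitz unmodeled dynamics $\Delta(t,u)$, as allowed in [1].

### C. Calibration from Noisy Scores

The labels $\mathbf 1(M_k>q)$ are never observed, so we use statistics that dominate them on average.

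**Definition 1.** An *audit* for a level $q$ is a sequence $A^q_k$, $k\ge1$, computable at time $t_{k+P+1}$, with two properties. For every admissible disturbance,
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(\mathbf 1(M_k>q)-A_k^q\big)\le0\quad\text{a.s.} \tag{7}$$
For every ergodic disturbance, the averages of $A^q_k$ converge almost surely to a constant $\bar A^q$.

> **Algorithm 1: Calibration with hysteresis**
>
> **Input:** a finite set of levels in $[0,B]$ containing $B$, an audit for each level below $B$, and a number $\alpha'<\alpha$.
>
> Level $B$ is always on. The others start off. At each $k\ge1$:
> 1. If $k>P+1$, average $A^q_1,\dots,A^q_{k-P-1}$ for each level $q<B$. Switch $q$ on if the average is at most $\alpha'$, and off if it exceeds $\alpha$.
> 2. Let $\hat q_k$ be the lowest level that is on.
> 3. Output $\bar d_k=\hat q_k$ if $\hat q_j=\hat q_k$ for all $\sqrt k\le j\le k$. Otherwise output $B$.

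**Lemma 3.** Let $c\ge0$ and $\alpha'<\alpha$. Suppose each $q\in[0,B)$ has an audit, and $\bar A^q<\alpha'$ for every ergodic disturbance with $Q_\beta+c\le q$. Then $\mathcal E_\sigma(\beta)\le c$.

*Proof.* Run Algorithm 1 on a grid of $[0,B]$ with mesh $\eta$. Given $K$, let $k\le K$ be the last time with $\bar d_k<B$. There are no misses after $k$, and none at all if no such time exists. On $[\sqrt k,k]$, every output is at least $\hat q_k$. The number of misses up to $K$ is therefore at most
$$\sqrt k+\#\{j\le k:M_j>\hat q_k\}.$$
Level $\hat q_k$ is on at time $k$, so its audit average is at most $\alpha$. Since there are finitely many levels, (7) bounds the count by $\alpha K+o(K)$ almost surely. Fatou's lemma gives (2).

For an ergodic disturbance, each audit average converges. Because $\alpha'<\alpha$, each level switches only finitely often. The output is then eventually constant, and by hypothesis it is at most $Q_\beta+c+\eta$. Let $\eta\to0$. ∎

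We use the following staggered law of large numbers. Suppose $V_k$ has bounded second moments, is $\mathcal G_{t_{k+m}}$-measurable for a fixed $m$, and satisfies $\mathbb E[V_k\mid\mathcal G_{t_{k-1}}]=0$. Then
$$\frac1K\sum_{k=1}^KV_k\to0\quad\text{a.s.}, \tag{8}$$
because each residue class modulo $m+1$ is a martingale difference sequence.

The first audit uses unbiased estimates of functions of a Gaussian mean, a classical device for measurement error [16].

**Lemma 4.** If $\beta<\alpha/P$ or $\sigma=0$, then $\mathcal E_\sigma(\beta)=0$. The same holds for all $\beta<\alpha$ and all $\sigma$ if only exogenous disturbances are admitted.

*Proof.* Fix $\eta,\gamma>0$ and $m\in\{1,P\}$. The $L$-Lipschitz paths $v:[0,m\Delta t]\to\mathbb R^n$ bounded by $B$ form a compact set. On this set, let
$$\phi(v)=\min\{1,\,(\|v\|_\infty-q+\eta)_+/\eta\}.$$
Consider the functions $v\mapsto\exp\int w^\top v$, where $w$ is $C^1$ and vanishes at both endpoints. Their span is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, some finite sum $\Phi(v)=\sum_ic_i\exp\int w_i^\top v$ satisfies $\phi\le\Phi\le\phi+\gamma$. Hence
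$$\mathbf 1(\|v\|_\infty>q)\le\Phi(v)\le\mathbf 1(\|v\|_\infty>q-\eta)+\gamma. \tag{9}$$

Let $v_k=d(t_k+\cdot)$ on $[0,m\Delta t]$, and define
$$\hat\Phi_k=\sum_ic_i\exp\Big(-\int_0^{m\Delta t}\dot w_i(s)^\top\mathrm dY(t_k+s)-\frac{\sigma^2}2\|\dot w_i\|_2^2\Big).$$
Integration by parts in (1) shows that the $i$th exponential equals $\exp\int w_i^\top v_k$ times a lognormal variable of mean one that is independent of $\mathcal G_{t_k}$. Thus (8) applies to $\hat\Phi_k-\Phi(v_k)$ whenever $v_k$ is $\mathcal G_{t_k}$-measurable or $\sigma=0$. For ergodic disturbances, the averages of $\hat\Phi_k$ then converge to $\mathbb E\Phi(v_0)$.

**Case 1: exogenous disturbances, or $\sigma=0$.** Take $m=P$ and $A^q_k=\hat\Phi_k$. By (9), this is an audit, and $\bar A^q\le\beta+\gamma$ when $q\ge Q_\beta+\eta$.

**Case 2: $\beta<\alpha/P$.** Take $m=1$, so that $v_k$ is $\mathcal G_{t_k}$-measurable by Assumption 2. Set $A_k^q=P\hat\Phi_k$. Each step belongs to at most $P$ horizons, so (9) gives (7). Since $\|v_0\|_\infty\le M_0$, we have $\bar A^q\le P(\beta+\gamma)$ when $q\ge Q_\beta+\eta$.

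In both cases, Lemma 3 applies for small $\gamma$ and bounds the excess by $\eta$, which was arbitrary. ∎

The second audit smooths the integral score of [1] with the kernel $\kappa$.

**Lemma 5.** For $\beta<\alpha$, we have $\mathcal E_\sigma(\beta)\le(1+o(1))\varepsilon_\sigma$ as $\sigma\to0$ with all other parameters fixed.

*Proof.* Fix $\eta\in(0,1)$. Write $h=h_\sigma$, $\varepsilon=\varepsilon_\sigma$ and $\mu=\mu(h)$. Take $\sigma$ small enough that $2s_\infty h\le\Delta t$. For $t\ge t_1$, define
$$\hat d(t)=-\frac1{h^2}\int\kappa'\Big(\frac{s-t}h\Big)\mathrm dY(s)=\int\kappa(s)\,d(t+hs)\,\mathrm ds+\zeta(t). \tag{10}$$
The noise $\zeta(t)$ depends only on the increments of $W$ within $s_\infty h$ of $t$. Its coordinates are independent centered Gaussians. By Lemma 1(1), their standard deviation is
$$\sigma\|\kappa'\|_2h^{-3/2}=\frac{2\varepsilon}{5\mu}=o(\varepsilon). \tag{11}$$

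Divide each step into $\lceil\Delta t/(\eta h)\rceil$ equal parts. Let $S_k$ be the maximum of $\|\hat d\|$ over the grid points of horizon $k$. Call a grid point an *edge point* if it lies within $s_\infty h$ of some $t_j$. The number of edge points per step is bounded independently of $\sigma$.

**The score is rarely too small.** Let $\tau_j$ be the first maximizer of $\|d\|$ among the grid points of $I_j$. It is $\mathcal G_{t_j}$-measurable. Let $F_j=\{\|\zeta(\tau_j)\|>\eta\varepsilon\}$.

The noise at non-edge points of $I_j$ is independent of $\mathcal G_{t_j}$, and hence of $\tau_j$. The noise at edge points is independent of $\mathcal G_{t_{j-1}}$, and we take a union bound over those points. By (11),
$$\Pr(F_j\mid\mathcal G_{t_{j-1}})\le\gamma_\sigma,$$
where $\gamma_\sigma\to0$ does not depend on the disturbance. By (8), the upper long-run frequency of the events $F_j$ is at most $\gamma_\sigma$.

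If none of $F_k,\dots,F_{k+P-1}$ occurs, apply the first bound in (3) on both sides of each $\tau_j$. The grid error is at most $\eta Lh\le\eta\varepsilon$, so
$$M_k\le S_k+aLh+2\eta\varepsilon.$$
Consequently
$$A_k^q=\mathbf 1\big(S_k+aLh+2\eta\varepsilon>q\big)+P\gamma_\sigma$$
satisfies (7). For ergodic disturbances, its averages converge to its mean, by (10) and the ergodic theorem.

**The score is rarely too large.** A horizon has $O(1/h)$ grid points. By (5), (11) and the Gaussian tail bound in fixed dimension, with probability $1-o(1)$ we have $\|\zeta\|\le(\frac25+\eta)\varepsilon$ at all of them, and $\|\zeta\|\le\eta\varepsilon$ at the edge points.

At a non-edge point, the second bound in (3) applies on both sides. The integral on the right of (10) then has norm at most $M_k+bLh$. At an edge point, at least one side of length $s_0h$ lies in the horizon. Using the second bound on that side and the first bound on the other gives
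$$M_k+\tfrac12(a+b)Lh=M_k+\tfrac3{10}\varepsilon.$$
So, with probability $1-o(1)$ uniformly over disturbances,
$$S_k\le M_k+bLh+(\tfrac25+\eta)\varepsilon.$$

Since $(a+b)Lh=\frac35\varepsilon$, it follows that $\bar A^q\le\beta+o(1)$ whenever $q\ge Q_\beta+(1+3\eta)\varepsilon$. Apply Lemma 3 with $\alpha'=(\alpha+\beta)/2$ for small $\sigma$, and then let $\eta\to0$. ∎

### D. The Optimal Excess

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix $n,L,B,\Delta t,P$ and $0<\beta<\alpha<1$.

1. If $\beta<\alpha/P$, then $\mathcal E_\sigma(\beta)=0$ for every $\sigma\ge0$.
2. If $\beta>\alpha/P$, there is $c=c(\alpha,\beta,P)>0$ such that, for every $\sigma>0$,
$$\mathcal E_\sigma(\beta)\ge c\min\big\{B,\;L\Delta t,\;(L^3\sigma^2)^{1/5}\big\}.$$
Moreover,
$$\lim_{\sigma\to0}\frac{\mathcal E_\sigma(\beta)}{\big(L^3\sigma^2\ln(1/\sigma)\big)^{1/5}}=c_*.$$

*Proof.* Part 1 is contained in Lemma 4.

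For part 2, we have $\min\{1,P\beta\}>\alpha$. We can therefore fix $R$ and $\delta_0>0$, depending only on $\alpha,\beta,P$, such that the right side of (6) is positive whenever $\delta\le\delta_0$.

Convexity and Pinsker's inequality give $\delta\le\mu/2$. Take the largest $h$ that satisfies the two constraints of Theorem 1 and $\mu(h)\le2\delta_0$. This gives the bound for every $\sigma>0$.

For the limit, fix $\eta\in(0,1)$ and take $h=(1-\eta)h_\sigma$. The constraints of Theorem 1 hold for small $\sigma$. By (5), $\mu\to\infty$ and
$$\mu^2/2=\big((1-\eta)^5+o(1)\big)\ln N.$$
In the definition of $\delta$, restrict each exponential to the event $Z_i\le\mu+\sqrt\mu$. The removed part has mean $\Pr(Z_1>\sqrt\mu)$. The retained part has mean at most $1$ and is bounded by $e^{\mu^2/2+\mu^{3/2}}$, which therefore also bounds its variance. Hence
$$2\delta\le2\Pr(Z_1>\sqrt\mu)+\Big(\frac{e^{\mu^2/2+\mu^{3/2}}}N\Big)^{1/2}\to0.$$
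Theorem 1 gives $\mathcal E_\sigma(\beta)\ge(1-\eta)\varepsilon_\sigma$ for small $\sigma$. Lemma 5 gives the matching upper bound. ∎

**Remark 2.** The floor needs noise, feedback and a multi-step horizon together. By Lemma 4, it disappears if $\sigma=0$, if $P=1$, or if only exogenous disturbances are admitted. Yet the disturbance on which Theorem 1 forces a large margin is itself exogenous. The rule pays because no measurement record can exclude feedback.

## IV. Example

We evaluate the results at the parameters of the quadcopter study in [1], namely $\alpha=0.1$ and $P=10$.

*1) Attainable quantiles.* The threshold is $\beta=0.01$. At any noise level, a valid rule can eventually stay within any prescribed tolerance above the $99.1\%$ quantile of the horizon maximum. No valid rule can guarantee this for the $98.9\%$ quantile when $\sigma>0$, although only $90\%$ coverage is required.

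*2) Frequency of the excess.* Take $\beta=0.05$ and $h=(1-\eta)h_\sigma$ in Theorem 1, with $\eta\in(0,1)$ fixed. Let $\sigma\to0$, and let $R\to\infty$ slowly enough that $R^2\delta\to0$. Then $\pi\to1/2$, and the right side of (6) tends to $0.8$. On the clustered disturbance, every valid rule outputs at least $3.4$ times the true $95\%$ quantile on an expected long-run fraction of at least $0.8-o(1)$ of the steps.

*3) Comparison with SI-OCP.* Suppose $B\ge LT_p/2$ and the state is measured exactly. Let $d$ be constant with norm $LT_p/2$. The integral score of [1] is then $LT_p^2/2$, and the SI-OCP threshold is at least this value on a long-run fraction $1-\alpha$ of the steps. At those steps, the margin formula of [1] returns at least $LT_p$, an excess of $LT_p/2$. Lemma 4 makes the excess arbitrarily small with exact measurements. With small sensor noise and $0.01<\beta<0.1$, it can be reduced to $(1+o(1))\varepsilon_\sigma$ and no further.

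## V. Conclusion

For bounded Lipschitz disturbances under sampled feedback and white sensor noise, unlimited data does not remove the conservatism of horizon-wide margins. The worst-case excess over the $(1-\beta)$-quantile can be made arbitrarily small for $\beta<\alpha/P$. For $\alpha/P<\beta<\alpha$ it has a positive floor, whose small-noise value we determined exactly.

Three questions remain open. The constant $c_*$ describes the regime $h_\sigma\ll\Delta t$, and may change if the sampling period shrinks with the noise. The upper bounds are steady-state results and give no convergence rate. Finally, the lower bound concerns rules that, like SI-OCP, must provide coverage whatever the controller does. Designing the controller jointly with the rule might lower the floor.
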